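# Computational Power of Neural Networks: A Direct Proof of the Kolmogorov Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar, Gavaldà, and Siegelmann proved that polynomial-time recurrent neural networks gain power when their real weights are allowed higher Kolmogorov complexity. Their proof, and a later one by Cabessa and Strozecki, first identify the networks with nonuniform Turing machines and then separate the machine classes. Here we separate the network classes directly, with no simulation in either direction. The proof consists of an explicit net with seven processors, a Lipschitz estimate, and a count. The separating language is decided in real time, using a single non-integer weight.

## 1 Introduction

Suppose that a sequence of coin tosses is stored in one weight of a neural net, and that the net does nothing but report the tosses on request. Any other net with the same behavior must hold the same information. If that net is fast, it must hold the information in the leading digits of its weights, because the remaining digits have no time to affect the output. Those leading digits therefore cannot have a short description.

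This note turns that observation into a complete proof of the main result of Balcázar, Gavaldà, and Siegelmann, the Hierarchy Theorem [1, Theorem 6]. Informally, the steps are:

1. a seven-processor net can read off the bits stored in one of its weights;
2. the answers given within time $T$ depend on only $O(T)$ digits of each weight;
3. descriptions of total length $s/2$ account for a vanishing fraction of the outcomes of $s$ coin tosses.

The whole proof is in Sections 4 and 5, and it invokes no earlier result on networks or on Kolmogorov complexity. Section 6 is not part of the proof. It shows that a monotonicity convention, which is tacit in [1] and explicit here, cannot be dropped.

## 2 Preliminaries

### 2.1 The Neural Network Model

A net has $N$ processors, all in state $0$ at time $0$, and two input lines $u_1,u_2$. It evolves by

$$x_i(t+1)=\sigma\Big(\sum_{j=1}^N a_{ij}x_j(t)+\sum_{j=1}^2 b_{ij}u_j(t)+c_i\Big),\qquad \sigma(x)=\min(1,\max(0,x)). \tag{1}$$

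The reals $a_{ij},b_{ij},c_i$ are its *weights*.

Input and output follow the usual protocol of [6, 7]. On a binary word $w$ of length $n$, the *data* line $u_1$ carries $w_{t+1}$ and the *validation* line $u_2$ carries $1$ at times $t=0,\dots,n-1$. Both carry $0$ afterwards. Two processors, *ready* and *answer*, serve as outputs. The net *answers* $b\in\{0,1\}$ at time $T$ if *ready* is $0$ before time $T$, and at time $T$ *ready* is $1$ and *answer* is $b$.

The net *decides* $L$ in time $p$ if it answers each $w$ by time $p(|w|)$, with answer $1$ exactly when $w\in L$. For a set $R$ of reals, $\mathcal N_R$ is the class of languages decided in polynomial time by nets with weights in $R$.

### 2.2 Related Previous Work

We know of two earlier routes to the theorem.

- The proof in [1] first shows that nets are equivalent to Turing machines with tally oracles (Theorem 3 there). This uses the neural simulation of arbitrary Turing machines from [7], the finite-precision simulation of nets from [6], an intermediate machine model with a reference tape, and closure of the weight classes under mixing. The oracle classes are then separated by means of an incompressible sequence (Theorem 5 there).
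- Cabessa and Strozecki [3] obtain the separation by diagonalizing over advice classes. They too reach the nets through simulations in both directions. Hierarchies of advice classes also appear in [4].

Both routes yield exact characterizations of the network classes as well. We neither use nor reprove those characterizations. Our contribution is to show that the hierarchy needs none of this machinery.

The ideas we keep have known sources. Popping a digit from a base-four Cantor code is due to Siegelmann and Sontag [7]. Koiran and Sontag [5] extract bits from a weight of a small recurrent net to prove lower bounds on VC dimension. Lemma 4.2 is a weaker and easier form of the precision lemma of [6], in which no states are rounded. Diluting a random sequence with zeros comes from [1].

### 2.3 Function Classes

Bounds are functions $\mathbb N\to\mathbb N$, and polynomials have coefficients in $\mathbb N$. A class $\mathcal F$ is *closed under* $O(.)$ if $O(f)\subseteq\mathcal F$ for each $f\in\mathcal F$. As in [1, proof of Theorem 4], such classes are understood to contain the constants.

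We write $\mathcal F\prec\mathcal G$ if there is a nondecreasing $s\in\mathcal G$, computable in time polynomial in $n$, such that $s(n)=o(n)$ and

$$r(p(n))=o(s(n))\quad\text{for every } r\in\mathcal F \text{ and every polynomial } p. \tag{2}$$

Taking $r=1$ shows that $s(n)\to\infty$. The word "nondecreasing" is discussed in Section 6.

## 3 Kolmogorov Complexity of Weights

For a binary sequence $\alpha$, write $\alpha_{i:j}=\alpha_i\cdots\alpha_j$, which is empty if $j<i$.

Fix a universal machine $U$. Its inputs are a binary *seed* $y$, which it need not read to the end, and a number $n$. As usual, each machine $M$ has a program $\pi$ such that $U(\pi y,n)$ simulates $M(y,n)$ with polynomial overhead.

**Definition 3.1** ([1]) A sequence $\alpha\in\{0,1\}^\infty$ is in $K[\mathcal F]$ if there are $f\in\mathcal F$ and $\beta\in\{0,1\}^\infty$ such that

$$U(\beta_{1:m},n)=\alpha_{1:n}\quad\text{for all large } n \text{ and all } m\ge f(n).$$

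It is in $K[\mathcal F,\mathrm{poly}]$ if, in addition, these computations take time polynomial in $n$.

The *digits* of a real are the binary digits of its fractional part, in the expansion that does not end in $1^\infty$. A real belongs to one of the classes above when its sequence of digits does. Eventually constant sequences lie in $K[O(1),\mathrm{poly}]$. Hence so do the integers, and the choice between two expansions is immaterial.

## 4 Two Facts about Real Weights

The first fact is that a net can read its own weight. For $\alpha\in\{0,1\}^\infty$, let

$$L_\alpha=\{\,w : |w|\ge1 \text{ and } \alpha_{|w|}=1\,\}.$$

**Lemma 4.1** *The language $L_\alpha$ is decided in time $n+1$ by a net with seven processors. All its weights are integers, except for one whose binary expansion is $\omega=0.\alpha_10\alpha_20\alpha_30\cdots$.*

*Proof.* Put $\omega_t=0.\alpha_t0\alpha_{t+1}0\cdots$. Since $4\omega_t=2\alpha_t+\omega_{t+1}$ and $0\le\omega_{t+1}<1$, we have

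$$\alpha_t=\sigma(4\omega_t-1),\qquad \omega_{t+1}=4\omega_t-2\alpha_t. \tag{3}$$

Let $v$ be the validation line, let $q$ abbreviate the linear form $h+4x-2y$, and let a prime denote the next state. The net is

$$z'=\sigma(1),\qquad h'=\sigma(\omega-z),\qquad x'=\sigma(q),\qquad y'=\sigma(4q-1),$$

$$e'=\sigma(1-v),\qquad \mathit{ready}'=\sigma(1-v-e),\qquad \mathit{answer}'=\sigma(4q-1-3v-3e).$$

Processor $h$ holds $\omega$ at time $1$ and $0$ at all other times. Thus $q(0)=0$ and $q(1)=\omega_1$. If $q(t)=\omega_t$, then (3) gives $x(t+1)=\omega_t$, $y(t+1)=\alpha_t$, and $q(t+1)=\omega_{t+1}$. So $q(t)=\omega_t$ for all $t\ge1$.

On an input of length $n$, the sum $v+e$ is $0$ at time $n$ and $1$ at all other times. Hence both outputs vanish except at time $n+1$. At that time *ready* is $1$ and *answer* is $\sigma(4q(n)-1)$, which equals $\alpha_n$ if $n\ge1$ and $0$ if $n=0$. ∎

The second fact is that no net can read its weights more than a constant factor faster. The *shape* of a net consists of its number of processors, the choice of its output processors, and the integer parts of its weights. There are countably many shapes.

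**Lemma 4.2** *Each shape has an integer $c\ge1$ with the following property. If the corresponding weights of two nets of this shape agree in their first $cT$ digits, then the nets agree on every input that both answer by time $T$.*

*Proof.* Choose $c$ so that $2^c\ge N+4$ and $2^c\ge\sum_j|a_{ij}|$ for every $i$ and every net of this shape. Corresponding weights of the two nets differ by at most $\varepsilon=2^{-cT}$.

Run both nets on the same input, and let $d_t$ be the largest difference between corresponding states at time $t$. States and inputs lie in $[0,1]$, and $\sigma$ is 1-Lipschitz, so (1) gives

$$d_{t+1}\le 2^cd_t+(N+3)\varepsilon,\qquad\text{and hence}\qquad d_{t+1}+\varepsilon\le2^c(d_t+\varepsilon).$$

Since $d_0=0$, we get $d_t<2^{ct}\varepsilon\le1$ for $t\le T$. Bits that differ by less than $1$ are equal. So at the first time that either net is ready, both are ready, and their answers coincide. ∎

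## 5 The Hierarchy Theorem

We now combine the two facts. The first assertion below is Theorem 6 of [1]. The second comes at no extra cost.

**Theorem 1** (HIERARCHY THEOREM) *Let $\mathcal F,\mathcal G$ be closed under $O(.)$, with $\mathcal F\prec\mathcal G$. Then*

$$\mathcal N_{K[\mathcal F,\mathrm{poly}]}\subsetneq\mathcal N_{K[\mathcal G,\mathrm{poly}]}.$$

*Moreover, some language that is not even in $\mathcal N_{K[\mathcal F]}$ is decided in time $n+1$ by a seven-processor net whose only non-integer weight lies in $K[\mathcal G,\mathrm{poly}]$.*

*Proof.* Let $s$ witness $\mathcal F\prec\mathcal G$. By (2), $\mathcal F\subseteq O(s)\subseteq\mathcal G$, which gives the inclusion.

For $\gamma\in\{0,1\}^\infty$, define

$$\alpha=\gamma_{1:s(1)}\;0\;\gamma_{s(1)+1:s(2)}\;0\;\gamma_{s(2)+1:s(3)}\;0\cdots$$

Then:

> $(*)$ The prefix $\alpha_{1:n+s(n)}$ is $\gamma_{1:s(n)}$ with $n$ zeros inserted, at positions that depend only on $s$.

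*For every $\gamma$, the language $L_\alpha$ is in $\mathcal N_{K[\mathcal G,\mathrm{poly}]}$.* By $(*)$, the first $n$ digits of $\omega=0.\alpha_10\alpha_20\cdots$ can be computed from $n$ and $\gamma_{1:s(n)}$ in time polynomial in $n$. With the program included, the seed has length $s(n)+O(1)$. So $\omega\in K[\mathcal G,\mathrm{poly}]$, and Lemma 4.1 supplies the net.

*If $\gamma$ is chosen by fair coin tosses, then almost surely $L_\alpha\notin\mathcal N_{K[\mathcal F]}$.* Fix a shape and a nonconstant polynomial $p$. There are countably many such choices, so it suffices to consider nets of this shape that run in time $p$. Let $W$ be their number of weights, take $c$ from Lemma 4.2, and put $\ell(n)=c\,p(2n)$.

Call such a net *$n$-simple* if, for each weight, the first $\ell(n)$ digits are $U(y,\ell(n))$ for some seed $y$ of length $\lfloor s(n)/(2W)\rfloor$. By (2) and Definition 3.1, a net with weights in $K[\mathcal F]$ is $n$-simple for all large $n$.

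Let $E_n$ be the set of prefixes $\gamma_{1:s(n)}$ of those $\gamma$ for which some $n$-simple net decides $L_\alpha$. Take $n$ large enough that $s(n)\le n$. By Lemma 4.2, the $W$ seeds of an $n$-simple net determine its answers on all inputs of length at most $2n$. If the net decides $L_\alpha$, these answers determine $\alpha_{1:2n}$, and hence $\gamma_{1:s(n)}$ by $(*)$. The seeds have at most $s(n)/2$ bits in total, so $|E_n|\le2^{s(n)/2}$ and

$$\Pr[\gamma_{1:s(n)}\in E_n]\le2^{-s(n)/2}\longrightarrow0 .$$

For each $n_0$, the event that $\gamma_{1:s(n)}\in E_n$ for all $n\ge n_0$ therefore has probability zero. If one of the nets under consideration has weights in $K[\mathcal F]$ and decides $L_\alpha$, then one of these countably many events occurs.

Thus almost every $\gamma$ gives a separating language. ∎

For example, the iterated logarithms satisfy $O(\log^{(i+1)})\prec O(\log^{(i)})$ for $i\ge1$, so the hierarchy has infinitely many levels.

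## 6 Monotonicity of the Bound

The 1993 text of [1] does not say that $s$ is nondecreasing, but the proof of its Theorem 5 relies on this. That proof rebuilds from $\gamma_{1:s(n)/2}$ blocks that contain $\gamma_{1:s(m)/2}$ for $m<n$. We show that the theorem is false if monotonicity is simply omitted, so stating the convention is necessary.

The construction makes $s$ dip whenever a search succeeds, a device familiar from Solovay functions [2].

**Proposition 6.1** *There is a function $s$ that meets every requirement for witnessing $O(\sqrt s)\prec O(s)$ except monotonicity, and for which $K[O(\sqrt s),\mathrm{poly}]=K[O(s),\mathrm{poly}]$.*

*Proof.* Let $n_i=2^{2^i}$, and let $i(n)$ be the least $i$ with $n\le n_i$. For fixed $k$, the number $n_{i(n)+k}$ is polynomially bounded in $n$. Let $U_k(y,i)$ be $U(y,n_i)$ if that computation halts within $n_{i+k}$ steps, and the empty word otherwise. We set $s(n)=\lambda(i(n))$, where $\lambda$ is defined recursively as follows.

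Call an index $i$ *$(k,j)$-admissible* if $i\ge k$ and $\lambda(i)\le j^2$. A *test of level $j$* is a triple $(k,y,z)$ with $1\le k\le j$ and $y,z\in\{0,1\}^{j^3}$. It *fires* at the least $(k,j)$-admissible $i$ with $U_k(y,i)\ne U_k(z,i)$, if there is one. Put $\lambda(0)=1$. For $i\ge1$, let $\lambda(i)$ be the minimum of $\lambda(i-1)+1$ and the levels of all tests $(k,y,z)$ that fire at $i-k$. This refers only to earlier values of $\lambda$.

We have $\lambda(i)\le i+1$, so $s(n)=o(n)$, and only levels up to $i$ matter in computing $\lambda(0),\dots,\lambda(i)$. That computation needs $2^{O(i^3)}$ runs of $U$, each of at most $n_i$ steps. Hence $s(n)$ is computable in time polynomial in $n$.

Each level has finitely many tests, and each test fires at most once. So for every $J$ we eventually have $\lambda(i)\ge\min(\lambda(i-1)+1,J)$, and therefore $s(n)\to\infty$. Also, $\lambda(i+1)\le\lambda(i)+1$ gives $s(p(n))\le s(n)+O(1)$ for every polynomial $p$. Thus (2) holds for $\mathcal F=O(\sqrt s)$.

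Now let $\alpha\in K[O(s),\mathrm{poly}]$, with seed sequence $\beta$. Choose $k\ge1$ so that

$$U_k(\beta_{1:m},a)=\alpha_{1:n_a}\quad\text{whenever } a\ge k \text{ and } m\ge k\lambda(a). \tag{4}$$

Given $n$, put $i=i(n)$ and $j=\lceil\sqrt{\lambda(i)}\,\rceil$. Assume $n$ is large enough that $i\ge k$ and $j\ge\max(k,\lambda(k))$. Below, "admissible" means $(k,j)$-admissible. The index $i$ is admissible. By (4), the string $z=\beta_{1:j^3}$ satisfies $U_k(z,a)=\alpha_{1:n_a}$ at every admissible $a$.

We compute $\alpha_{1:n}$ as follows.

1. Find the largest $h\le i+k$ with $\lambda(h)\le j$. Then $h\ge k$, so by (4) we can compute $\alpha_{1:n_h}=U_k(\beta_{1:kj},h)$.
2. By exhaustive search, find $y\in\{0,1\}^{j^3}$ with $U_k(y,a)=\alpha_{1:n_a}$ for every admissible $a\le h$. One exists, namely $z$.
3. Output the first $n$ bits of $U_k(y,i)$.

Suppose that $U_k(y,i)\ne\alpha_{1:n_i}$. Then the test $(k,y,z)$ fires at some $a\le i$. This forces $\lambda(a+k)\le j$, so $a\le h$. Step 2 then gives $U_k(y,a)=U_k(z,a)$, a contradiction. The output is therefore correct.

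The procedure makes $2^{O(i^3)}$ runs of $U$, each of at most $n_{i+2k}$ steps, so it takes time polynomial in $n$. It reads only $kj=O(\sqrt{s(n)})$ bits of $\beta$. Hence $\alpha\in K[O(\sqrt s),\mathrm{poly}]$. The reverse inclusion is immediate. ∎
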